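# Worst-Case High-Probability Rates for Deletion-Stable Linear Discrete Ill-posed Problems with Bounded-Variance Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear discrete ill-posed problems with eigenvalue decay $j^{-\alpha}$, $\alpha>1$, Ling and Zhang proved a mean-square error bound under bounded-variance noise and a Gaussian tail bound under sub-Gaussian noise. We study how much of the tail bound any method can keep under bounded variance alone. Take unit noise strength and solutions of norm at most $\sqrt n$. We construct matrices whose mean-square rate survives the deletion of any polylogarithmic number of observations, but for which every method, with probability at least $n^{-C}$, loses a factor $n^{1/(4\alpha+8)}$ in the output error, up to logarithms. The noise is i.i.d., symmetric and of known law. We also prove an upper bound, valid for every matrix, which shows that this exponent is sharp. More generally, let $D=n^{1/(\alpha+1)}$ and $\log n\lesssim L\lesssim D/\log^2n$. Among problems whose mean-square rate survives order $L\log^2 n$ deletions, the worst-case loss at confidence $1-\mathrm e^{-L}$ is $(D/L)^{(\alpha+1)/(4\alpha+8)}$, up to logarithmic factors.

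## 1 Introduction

The discretization of a linear inverse problem leads to a large system

$$b=Ax^*+e,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is ill-conditioned, $x^*$ is unknown and $e$ is random noise. The standard reconstruction is the weighted Tikhonov solution $x_\lambda$, which minimizes $\|Ax-b\|^2+\lambda\|x\|_W^2$. Here $W$ is symmetric positive definite and $\|x\|_W^2=x^\top Wx$. Since usually only one data vector is available, one wants error bounds that hold with high probability.

Ling and Zhang [9], using techniques from [5], analyzed $x_\lambda$ under the following assumption.

**Assumption 1.1.** The eigenvalues $\rho_1\ge\dots\ge\rho_n$ of $A^\top A\psi=\rho W\psi$ satisfy $\rho_j\le C_0j^{-\alpha}$, where $\alpha>1$.

They used two noise models:

**(M1)** the $e_i$ are independent, with $\mathbb Ee_i=0$ and $\mathbb Ee_i^2\le\sigma^2$;

**(M2)** the $e_i$ are independent, centered and sub-Gaussian with parameter $\sigma$.

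Let $\mathcal B=\{x:\|x\|_W\le R\}$ and $D=(R/\sigma)^{2/(\alpha+1)}$. With $R\ge\sigma$ in the role of $\|x^*\|_W$, their parameter choice is $\lambda\asymp D^{-\alpha}$, so $D$ is the effective dimension. Their Theorems 2.1 and 3.1 give, for $L\ge1$,

$$\mathbb E\|Ax_\lambda-Ax^*\|^2\le C\sigma^2D\quad\text{under (M1)},\tag{1.2}$$

$$\mathbb P\big(\|Ax_\lambda-Ax^*\|>C\sigma\sqrt{DL}\big)\le\mathrm e^{-L}\quad\text{under (M2)}.\tag{1.3}$$

There is good reason to hope that a nonlinear method attains (1.3) under (M1). For the estimation of a mean, finite variance already permits Gaussian-type deviations [4], and the optimal error exponent is known [14]. Exponential deviation bounds under weak moment assumptions also hold in regression [3, 10]. Recent work on heavy-tailed noise covers kernel ridge regression [12] and minimax rates over star-shaped classes [8]. These regression results use independently sampled design points. In (1.1) the matrix is fixed, and Assumption 1.1 says nothing about its singular vectors.

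A fixed matrix brings one evident obstacle. If a few observations carry information that the others lack, outliers in those observations cannot be repaired. To measure this, let $M$ be a matrix with $n$ columns and consider the error $\|M(\hat x-x^*)\|$. The choice $M=A$ gives the output error, and the weak norm of [9] is also of this form. Define

$$\mathcal R_s(M)^2=\max_{|T|\le s}\ \min_{G}\Big\{\max_{x\in\mathcal B}\|(M-GA)x\|^2+\sigma^2\|G\|_F^2\Big\},\tag{1.4}$$

where $T\subset\{1,\dots,n\}$ and $G$ runs over the matrices whose columns with indices in $T$ vanish. Thus $\mathcal R_s$ is the root-mean-square error of the best linear method after the worst deletion of $s$ observations. We call a problem *deletion-stable* if $\mathcal R_s(A)\le C\sigma\sqrt D$, that is, if the rate (1.2) survives any $s$ deletions.

In coding theory, a code that corrects $2s$ erasures also corrects $s$ errors. By analogy, one might expect deletion stability with $s$ well above $L$ to imply (1.3). We show that it does not, and we determine the loss. Put

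$$\nu=\frac{\alpha+1}{4\alpha+8}.$$

Our contributions are the following. First, for every problem and every method, an error of $\mathcal R_s/8$ has worst-case probability at least $\frac18(1+\rho_1R^2/\sigma^2)^{-s}$ under (M1). A bound on $\mathcal R_s$ is therefore necessary for high confidence.

Second, for $\sigma=1$ and $R=\sqrt n$, we construct deletion-stable matrices with $\rho_j=j^{-\alpha}$ on which every method exceeds the bound in (1.3) by the factor $(D/L)^\nu$, up to logarithms. This holds for $\log n\lesssim L\lesssim D/\log^2n$ and $s\asymp L\log^2n$. The obstruction cannot be detected by comparing two candidate solutions.

Third, for every problem satisfying Assumption 1.1 and for $s$ of this order, there is a method such that, under (M1) and with probability at least $1-\mathrm e^{-L}$,

$$\|M(\hat x-x^*)\|\le C(\log n)^{3/2}\sqrt L\,(1+D/L)^\nu\,\mathcal R_s(M).$$

Hence the exponent $\nu$ is sharp. For example, let $\alpha=4$, $\sigma=1$ and $R=\sqrt n$, and ask for failure probability $n^{-C}$ with $C$ large. Up to logarithms, the normalized output error $n^{-1/2}\|A\hat x-Ax^*\|$ is at most $n^{-2/5}$ under (M2). Under (M1), its optimal worst-case order over deletion-stable problems is $n^{-2/5+1/24}$.

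A *method* is a Borel map $b\mapsto\hat x$. It may depend on $A,W,M,\sigma,R$ and $L$. We write $v_T$ for the vector that agrees with $v$ on $T$ and vanishes elsewhere. The $\psi_j$ are $W$-orthonormal eigenvectors, and $\rho_{n+1}=0$. The constants $c,C>0$ depend at most on $\alpha$ and $C_0$.

Section 2 proves the lower bound valid for every problem. Section 3 contains the construction. Section 4 proves the upper bound and combines the two results.

## 2 A lower bound in terms of deleted observations

In this section we show that bounded-variance noise can erase any prescribed observations. The comparison of linear and nonlinear methods through a Gaussian prior is classical; see [7].

**Theorem 2.1.** For all $A,W,M,s$ and every method, there are $x^*\in\mathcal B$ and noise satisfying (M1) such that

$$\mathbb P\big(\|M(\hat x-x^*)\|\ge\tfrac18\mathcal R_s(M)\big)\ge\tfrac18\big(1+\rho_1R^2/\sigma^2\big)^{-s}.$$

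*Proof.* Let $T$ attain the maximum in (1.4), and write $\mathcal R=\mathcal R_s(M)$. The expression in braces in (1.4) is the maximum of

$$\operatorname{tr}\big((M-GA)\Sigma(M-GA)^\top\big)+\sigma^2\|G\|_F^2$$

over positive semidefinite $\Sigma$ with $\operatorname{tr}(W\Sigma)\le R^2$. This function is convex in $G$ and affine in $\Sigma$. By the minimax theorem, some $\Sigma$ makes it at least $\mathcal R^2$ for every allowed $G$.

Draw $x$ from $\mathcal N(0,\Sigma/16)$, so that $\mathbb P(x\notin\mathcal B)\le1/16$. Outside $T$, use Gaussian noise of variance $\sigma^2$. The conditional mean of $Mx$ given $b_{T^c}$ is linear, so the conditional covariance has trace at least $\mathcal R^2/16$.

Given $b_{T^c}$, the vector $Z=M(\hat x(b_{T^c})-x)$ is Gaussian. Conditionally, it satisfies $\mathbb E\|Z\|^2\ge\mathcal R^2/16$ and $\mathbb E\|Z\|^4\le3(\mathbb E\|Z\|^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Z\|\ge\mathcal R/8)\ge3/16$. Hence this probability is at least $1/8$ for some fixed $x=x^*\in\mathcal B$.

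For $i\in T$ put $u_i=(Ax^*)_i$. Let $e_i=-u_i$ with probability $\sigma^2/(\sigma^2+u_i^2)$, and $e_i=\sigma^2/u_i$ otherwise, independently of the other entries. This noise satisfies (M1). Since $u_i^2\le\rho_1R^2$, the event $b=b_{T^c}$ has probability at least $(1+\rho_1R^2/\sigma^2)^{-s}$. It is independent of $b_{T^c}$, and the claim follows. $\square$

**Remark 2.1.** Deletion stability holds in standard examples. Let Assumption 1.1 hold, and suppose the unit vectors $A\psi_j/\sqrt{\rho_j}$ have entries bounded by $\sqrt{2/n}$, as for a periodic convolution with $W=I$. For $s\le n/(4D)$, a vector in the span of the first $\lfloor D\rfloor$ of them has at most half of its squared norm on any $s$ entries. The least-squares fit from the surviving entries onto this span then has norm at most $\sqrt2$ and rank at most $D$. Therefore $\mathcal R_s(A)\le C\sigma\sqrt D$.

## 3 A lower bound for deletion-stable problems

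Throughout this section $\sigma=1$, $R=\sqrt n$ and $W=I$. Thus $n=D^{\alpha+1}\ge D^2$. Fix integers $1\le p\le s\le D/200$ and put

$$\ell=\Big\lceil\frac{4s}p\Big\rceil,\quad N=\Big\lfloor\Big(\frac D{200s}\Big)^{2\nu}\Big\rfloor,\quad d=p\ell N^2,\quad t=\frac N{2\sqrt\ell},\quad a=\frac{\sqrt{DpN}}\ell .$$

Then $\ell\ge4$, $N\ge1$ and $4s\le p\ell\le5s$. Moreover $d^{\alpha+1}N^2\le(5s)^{\alpha+1}N^{2\alpha+4}\le(D/40)^{\alpha+1}$. Consequently

$$d^{\alpha+1}N^2\le n/1600,\qquad d\le D/40,\qquad a^2\le Dd.\tag{3.1}$$

The exact data will encode a flow through a layered graph. Its value can be read off from any cut, which gives deletion stability. We then send flow along a random path. The odd edges of the path are outliers in one explanation of the data, and the even edges are outliers in the other. Neither half alone shows any trace of a path. Hidden paths and alternating explanations also occur in [2] and [11], in different models.

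**The graph.** A *chain* has layers $0,1,\dots,\ell$ with $N$ vertices each. There is an edge from every vertex of layer $l-1$ to every vertex of layer $l$, and these edges form *level* $l$. One vertex of layer $0$ is the source. A *flow of value $F$* assigns real numbers to the edges so that the net outflow is $F$ at the source and zero at all other vertices of layers $0,\dots,\ell-1$. We take $p$ disjoint chains, which have $d$ edges in total.

**The observations.** The first $n_1=1+d+2sd$ coordinates consist of one *main* coordinate, one coordinate for each edge, and $2s$ *weak copies* of each edge. Let $E\subset\mathbb R^n$ be the space of vectors supported on these coordinates such that, for some $F\in\mathbb R$:

- the edge entries form a flow of value $F$ in every chain;
- the main entry is $aF/t$;
- each weak copy equals its edge entry divided by $N\sqrt{2s}$.

Then $\dim E\le d$. Let $E_0$ be the subspace on which $F=0$. Let $\bar v$ be the vector of $E$ that has $F=t$ and is orthogonal to $E_0$.

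By (3.1) and $s\le D/200$, both $n_1$ and $2sD$ are at most $n/2$. We can therefore choose $\lfloor D\rfloor$ disjoint blocks of size $2s$ among the last $n-n_1$ coordinates.

**The matrix.** Choose an orthonormal basis $\psi_1,\dots,\psi_n$ of $\mathbb R^n$ in four consecutive groups:

1. $\bar v/\|\bar v\|$, followed by a basis of $E_0$;
2. the normalized indicators of the blocks;
3. vectors completing group 2 to a basis for the last $n-n_1$ coordinates;
4. vectors completing group 1 to a basis for the first $n_1$ coordinates.

Set

$$A=\sum_{j=1}^nj^{-\alpha/2}\psi_j\psi_j^\top.\tag{3.2}$$

This matrix is symmetric positive definite, and $\rho_j=j^{-\alpha}$ for all $j$.

**Lemma 3.1.** The matrix (3.2) satisfies $\mathcal R_s(A)\le\kappa\sqrt D$, where $\kappa$ depends only on $\alpha$.

*Proof.* Delete at most $s$ coordinates. We first build a matrix $G_1$ that acts on the first $n_1$ coordinates, ignores the deleted ones, and satisfies $G_1v=v$ for $v\in E$.

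At least $p/2$ chains have at most $2s/p\le\ell/2$ deleted edges. In such a chain, let $U$ be the set of vertices connected to the source by deleted edges, ignoring directions. Then $|U|\le\ell$, and $U$ does not meet layer $\ell$. Summing the net outflows over $U$ expresses $F$ as a signed sum over the edges with exactly one endpoint in $U$. There are at most $2N\ell$ such edges, and none is deleted. Averaging over these chains and multiplying by $a/t$ recovers the main entry. The corresponding row of $G_1$ has squared norm at most

$$\frac{a^2}{t^2}\cdot\frac{4N\ell}p=16D.$$

A surviving edge entry is read directly. A deleted one is recovered by averaging and rescaling its surviving weak copies. At least $s$ copies survive, so this row has squared norm at most $2N^2$. The edge rows thus contribute at most $d+2sN^2\le2d$ to $\|G_1\|_F^2$. The rows for the weak copies are multiples of the edge rows and contribute at most as much again. Hence $\|G_1\|_F^2\le17D$.

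On the last $n-n_1$ coordinates, let $G_2$ replace every block by the average of its surviving entries, and return zero outside the blocks. Then $\|G_2\|\le\sqrt2$ and $\|G_2\|_F^2\le2D$. Put $G=G_1\oplus G_2$.

For $x\in\mathcal B$, split $Ax=v^1+v^2+v^3+v^4$ according to the four groups. The matrix $G$ reproduces $v^1$ and $v^2$. The indices in groups 3 and 4 exceed $D$ and $n/2$, respectively, so

$$\|v^3\|^2\le D^{-\alpha}n=D,\qquad\|v^4\|^2\le(n/2)^{-\alpha}n\le2^\alpha.$$

It follows that

$$\|(A-GA)x\|\le(1+\sqrt2)\sqrt D+(1+\sqrt{17D})\,2^{\alpha/2}.$$

Together with $\|G\|_F^2\le19D$, this proves the lemma. $\square$

We next specify the noise:

$$e_i=\tfrac12g_i+t(\xi_i^+-\xi_i^-)+a(\eta_i^+-\eta_i^-).\tag{3.3}$$

All variables on the right are independent. The $g_i$ are standard Gaussian, the $\xi_i^\pm$ are Poisson with mean $\ell/N^2$, and the $\eta_i^\pm$ are Poisson with mean $1/(8a^2)$. The $e_i$ are i.i.d. and symmetric, with variance $\frac14+\frac12+\frac14=1$.

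Let $\theta$ be an independent centered Gaussian vector in $E_0$, with variance $N^2$ in each direction of $E_0$. Denote by $\mu$ the law of $\omega=(\theta,g,\xi^\pm,\eta^\pm)$, and by $e(\omega)$ the noise (3.3). Define two random solutions,

$$x_0(\omega)=A^{-1}\theta,\qquad x_1(\omega)=A^{-1}(\theta+\bar v).$$

Under $\mu$, each of them is independent of the noise. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 3.2.** There are random elements $\omega_0,\omega_1$ on one probability space, with laws $\mu_0,\mu_1$, such that:

(i) $Ax_0(\omega_0)+e(\omega_0)=Ax_1(\omega_1)+e(\omega_1)$ and $\|Ax_0(\omega_0)-Ax_1(\omega_1)\|\ge a$;

(ii) with probability at least $1/2$, both $x_0(\omega_0)$ and $x_1(\omega_1)$ lie in $\mathcal B$;

(iii) $\mathrm{KL}(\mu_j\|\mu)\le Cp\log n$ for $j=0,1$.

*Proof.* Draw $\omega$ from $\mu$. Independently, in each chain, draw a path from the source by choosing independent uniform vertices in layers $1,\dots,\ell$. Let $v\in E$ be the vector whose edge entries equal $t$ on these paths and zero elsewhere.

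The main entry of $v$ is $a$. Its edge part has squared norm $p\ell t^2=pN^2/4$, and its part $v_{\rm w}$ on the weak copies has squared norm $p/4$. The vector $v-\bar v$ is the orthogonal projection of $v$ onto $E_0$. Vectors of $E_0$ have main entry zero, so

$$\|v-\bar v\|^2\le pN^2/2,\qquad\|\bar v\|^2\le a^2+pN^2/2\le n/20.\tag{3.4}$$

To obtain $\omega_0$ from $\omega$, add one to $\xi^+$ on every path edge of odd level, and add one to $\eta^+$ at the main coordinate.

To obtain $\omega_1$ from $\omega$, add one to $\xi^-$ on every path edge of even level, replace $g$ by $g-2v_{\rm w}$, and replace $\theta$ by $\theta+v-\bar v$.

Then $e(\omega_0)-e(\omega_1)=v=Ax_1(\omega_1)-Ax_0(\omega_0)$, which proves (i).

With probability at least $1/2$ we have $\|\theta\|^2\le2dN^2$. On $E_0$ the norm of $A^{-1}$ is at most $d^{\alpha/2}$, while $A^{-1}\bar v=\bar v$. By (3.1) and (3.4), both solutions then have norm at most

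$$\big(800^{-1/2}+1600^{-1/2}+20^{-1/2}\big)\sqrt n<\sqrt n.$$

This proves (ii).

For (iii), consider i.i.d. Poisson variables whose sum $X$ has mean $u$. Adding one to a uniformly chosen variable produces a law with density $X/u$ with respect to the original law. By Jensen's inequality, the divergence is at most

$$\log\mathbb E(X/u)^2=\log(1+1/u).$$

Path edges at different odd levels involve different layers, so they are independent. The same is true of the even levels. At level $1$ the path edge is uniform among $N$ edges, which gives $u=\ell/N$. At each later level it is uniform among $N^2$ edges, which gives $u=\ell$. Therefore

$$\mathrm{KL}(\mu_0\|\mu)\le p\log(1+N/\ell)+p+\log(1+8a^2)\le Cp\log n.$$

In the same way, the Poisson part of $\omega_1$ has divergence at most $p$. Given that part, the Gaussian part is a mixture of translates of its original law. By the chain rule and convexity, it adds at most

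$$\max_v\Big(\frac{\|v-\bar v\|^2}{2N^2}+2\|v_{\rm w}\|^2\Big)\le p.$$

This proves (iii). $\square$

**Theorem 3.1.** Let $\alpha>1$, $\sigma=1$, $R=\sqrt n$, $W=I$ and $1\le p\le s\le D/200$. The matrix (3.2) has $\rho_j=j^{-\alpha}$ and $\mathcal R_s(A)\le\kappa\sqrt D$. Under the noise (3.3), every method satisfies

$$\sup_{x^*\in\mathcal B}\mathbb P\Big(\|A\hat x-Ax^*\|\ge c\,\frac{p^{3/2}}s\Big(\frac Ds\Big)^\nu\sqrt D\Big)\ge n^{-C_1p},\tag{3.5}$$

where $c$ and $C_1$ are absolute constants.

*Proof.* Let $\Omega_j$ be the set of $\omega$ for which $x_j(\omega)\in\mathcal B$ and the method, applied to $Ax_j(\omega)+e(\omega)$, has output error at least $a/2$. By Lemma 3.2 (i) and (ii), we have $\mu_j(\Omega_j)\ge1/4$ for some $j$. The data-processing inequality gives

$$\mu_j(\Omega_j)\log\frac1{\mu(\Omega_j)}\le\mathrm{KL}(\mu_j\|\mu)+\log2.$$

Hence $\mu(\Omega_j)\ge n^{-C_1p}$. Under $\mu$ the solution and the noise are independent, so

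$$\mu(\Omega_j)\le\sup_{x^*\in\mathcal B}\mathbb P\big(\|A\hat x-Ax^*\|\ge a/2\big).$$

Finally, $\ell\le5s/p$ and $N\ge\frac12(D/(200s))^{2\nu}$ show that $a/2$ is at least the radius in (3.5). $\square$

For $p=1$, the loss in (3.5) is at least $c\,n^{1/(4\alpha+8)}s^{-5/4}$, and it occurs with probability at least $n^{-C_1}$. Thus (1.3) can fail for all methods even if (1.2) survives a number of deletions that is a small power of $n$.

**Remark 3.1.** No two-point argument can prove Theorem 3.1. Let $x,x'\in\mathcal B$, and suppose $v=A(x-x')$ has norm at least $z\kappa\sqrt D$, where $z\ge4$. If $T=\{i:|v_i|>1\}$ has at most $s$ elements, then (1.4) gives $\|v\|\le\kappa\sqrt D\,(2+\|v_{T^c}\|)$. In all cases, therefore,

$$\sum_i\min(v_i^2,1)\ge\min(s,z^2/4).$$

Two laws on $\mathbb R$ with variances at most one and means differing by $u$ have Hellinger affinity at most $(1+u^2/4)^{-1/2}$ [13, Theorem 1]. So, for any two given noise laws satisfying (M1), the likelihood-ratio test separates $x$ from $x'$ with error at most $\exp(-c\min(s,z^2))$.

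Now take $p=1$, $s=\lfloor n^{1/(7\alpha+13)}\rfloor$ and $n$ large. The radius in (3.5) corresponds to $z\asymp\sqrt s$. Any two solutions that far apart can be distinguished with error $\exp(-cn^{1/(7\alpha+13)})$. Nevertheless, reconstruction to that accuracy fails with probability at least $n^{-C_1}$.

## 4 A matching upper bound for noisy data with bounded variance

In this section $A,W,M$ are arbitrary, $n\ge3$ and $L\ge1$. Define

$$\Theta=\min_{0\le d\le n}\Big\{1+\frac dL+\frac{R}{\sigma}\sqrt{\frac{\rho_{d+1}}L}\Big\}.\tag{4.1}$$

We shall list four conditions that the true pair $(x^*,e)$ satisfies with high probability. We then show that two pairs which satisfy these conditions and explain the same data are close.

In the proofs we rescale so that $\sigma=1$. All constants up to (4.4) are absolute. Fix a minimizer $d$ in (4.1), and let $P$ be the orthogonal projection onto the span of $A\psi_1,\dots,A\psi_d$. Put $\tau=\sqrt{200\,\Theta}$. For $x\in\mathcal B$ write $y=(I-P)Ax$. Since $\|y\|^2\le\rho_{d+1}R^2$, we have

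$$\tau^2\ge200,\qquad d+L\le L\tau^2,\qquad\|y\|^2\le L\tau^4.\tag{4.2}$$

We use two standard inequalities. A sum $X$ of independent indicators satisfies

$$\mathbb P(X\ge2\,\mathbb EX+u)\le\mathrm e^{-u},\tag{4.3}$$

because $\mathbb E\,\mathrm e^X\le\mathrm e^{2\mathbb EX}$. Also, let $X_i$ be independent centered Euclidean vectors with $\|X_i\|\le\beta$ and $\sum\mathbb E\|X_i\|^2\le1$. Bernstein's inequality [15] states that

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2+2\beta u/3}\Big).$$

The first lemma controls the projected noise after a few entries are removed. Statements of this type are used in robust mean estimation [6]. Our proof uses the self-normalized quadratic form familiar from [1].

**Lemma 4.1.** Under (M1), for $0<\eta\le1/4$,

$$\mathbb E\exp\Big(\min_T\Big\{\frac\eta2\|Pe_{T^c}\|^2+|T|\Big\}\Big)\le\mathrm e^{3\eta d}.$$

*Proof.* Let $P_i$ be the columns of $P$. We construct $T$ sequentially, writing $\tilde e_i=0$ for $i\in T$ and $\tilde e_i=e_i$ otherwise. Put

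$$V_i=I+\sum_{j\le i}P_jP_j^\top,\qquad Z_i=\sum_{j\le i}\tilde e_jP_j,\qquad Q_i=Z_i^\top V_i^{-1}Z_i.$$

Let $u=P_i^\top V_{i-1}^{-1}Z_{i-1}$ and $h=P_i^\top V_{i-1}^{-1}P_i\le\|P_i\|^2$. The Sherman–Morrison formula gives

$$Q_i-Q_{i-1}=\frac{2u\tilde e_i+h\tilde e_i^2-u^2}{1+h}.$$

Set $X=2\eta ue_i/(1+h)$ and $Y=\eta he_i^2/(1+h)$. Put $i$ in $T$ exactly when $X+Y>1$. The increment of $\eta Q+|T|$ is then

$$\Delta_i=\min(X+Y,1)-\frac{\eta u^2}{1+h}.$$

The function $z\mapsto\mathrm e^{\min(z,1)}$ is $3$-Lipschitz and is at most $1+z+z^2$. Hence $\mathrm e^{\min(X+Y,1)}\le1+X+X^2+3Y$. Since $4\eta^2\le\eta$,

$$\mathbb E\big[\mathrm e^{\Delta_i}\mid e_1,\dots,e_{i-1}\big]\le\exp\Big(\frac{4\eta^2u^2}{(1+h)^2}+3\eta h-\frac{\eta u^2}{1+h}\Big)\le\mathrm e^{3\eta\|P_i\|^2}.$$

Iterate this bound, and use $\sum\|P_i\|^2\le d$ and $V_n\preceq2I$. $\square$

Let $\mathcal U$ be the family of all sets $\{i:|(Pf)_i|>\tau\}$, where $f$ has at most $10L$ nonzero entries. For a fixed support of size $j$, such a set is determined by $2n$ affine inequalities in $j$ variables. By Sauer's lemma these give at most $(2n+1)^j$ patterns. Thus $|\mathcal U|\le((n+1)(2n+1))^{10L}\le n^{40L}$.

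The first two conditions on a pair $(x,e)\in\mathcal B\times\mathbb R^n$ are as follows.

**(C1)** There is a set $T$ with $|T|\le5L$ and $\|Pe_{T^c}\|^2\le40(d+L)$.

**(C2)** For every $U\in\mathcal U$,

$$\#\{i\in U:|e_i|>\tau/5\}\le50|U|/\tau^2+60L\log n.$$

In addition, $\#\{i:|y_i|>\tau,\ |e_i|>\tau/5\}\le60L\log n$.

Consider two pairs $(x,e)$ and $(x',e')$ with $Ax+e=Ax'+e'$. Write

$$v=A(x'-x)=e-e',\qquad y'=(I-P)Ax'.$$

The next lemma shows that almost every large entry of $v$ matches an outlier of one pair with a large signal entry of the other.

**Lemma 4.2.** There is an absolute constant $C_2\ge1$ with the following property. If both pairs satisfy (C1) and (C2), there is a set $T_0$ with $|T_0|\le m:=\lceil C_2L\log n\rceil$ such that, whenever $i\notin T_0$ and $|v_i|>6\tau$,

$$|e_i'|\ge\tfrac12|v_i|\ \Rightarrow\ |y_i|\ge\tfrac12|v_i|,\qquad|e_i|\ge\tfrac12|v_i|\ \Rightarrow\ |y'_i|\ge\tfrac12|v_i|.$$

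*Proof.* By (C1) and (4.2), $Pv=Pf+w$, where $f$ has at most $10L$ nonzero entries and $\|w\|^2\le160L\tau^2$. Hence

$$e-e'=v=Pf+w+y'-y.$$

Let $U=\{i:|(Pf)_i|>\tau\}$. At each $i\in U$, one of $e_i,e_i',w_i,y_i,y_i'$ exceeds $\tau/5$ in modulus. We count the first two cases by (C2) and the other three by the norm bounds. This gives

$$|U|\le100|U|/\tau^2+120L\log n+CL\tau^2.$$

Since $\tau^2\ge200$, it follows that $|U|/\tau^2\le CL\log n$.

Let $T_0$ consist of the indices satisfying at least one of the following:

- $i\in U$ and $\max(|e_i|,|e_i'|)>\tau/5$;
- $|w_i|>\tau$;
- $|y_i|>\tau$ and $|e_i|>\tau/5$;
- $|y_i'|>\tau$ and $|e_i'|>\tau/5$.

By (C2) and the bound on $w$, we have $|T_0|\le CL\log n$.

Suppose $i\notin T_0$, $|v_i|>6\tau$ and $|e_i'|\ge|v_i|/2$. Then $(Pf)_i$, $w_i$ and $y_i'$ are all at most $\tau$ in modulus. Thus $|y_i|\ge|v_i|-3\tau\ge|v_i|/2$. The second implication is symmetric. $\square$

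Put $k=\lceil m\log n\rceil$. Choose an absolute constant $C_*$ such that

$$s:=\lceil C_*L\log^2n\rceil\ge m+k,$$

and let $K=s\log n$. Write $\mathcal R=\mathcal R_s(M)$. We may assume $\mathcal R>0$, since otherwise $M=0$.

For each $T$ with $|T|\le s$, fix a minimizer $G^T$ in (1.4). Its columns define the weights

$$\pi_i^T=\|G_i^T\|^2/\mathcal R^2.$$

These weights vanish for $i\in T$, and their sum is at most one.

Now fix $T_0$ with $|T_0|\le m$. Give each tuple $\mathbf i=(i_1,\dots,i_k)$ the weight

$$\pi(\mathbf i)=\prod_{l=1}^k\pi_{i_l}^{\,T_0\cup\{i_1,\dots,i_{l-1}\}}.$$

The total weight is at most one. All sums below run over tuples of positive weight. The entries of such a tuple are distinct and lie outside $T_0$.

For $J\subset\{1,\dots,k\}$ and $f\in\mathbb R^n$, write $\langle f\rangle_J=\prod_{l\in J}|f_{i_l}|$, which is a function of $\mathbf i$. Let $q_J(\mathbf i)$ be the total weight of the tuples $\mathbf j$ with $\{j_l:l\in J\}=\{i_l:l\in J\}$. The last two conditions are as follows.

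**(C3)** For every $T_0$ with $|T_0|\le m$ and all disjoint $J,H\subset\{1,\dots,k\}$,

$$\sum_{\mathbf i}\frac{\pi(\mathbf i)}{q_H(\mathbf i)}\,\langle y\rangle_H^2\,\langle e\rangle_J^2\le\mathrm e^{9k}\tau^{4|H|}.$$

**(C4)** For every $T$ with $|T|\le s$, let $\bar e_i$ be $e_i$ clipped at the levels $\pm(K\pi_i^T)^{-1/2}$, with no clipping if $\pi_i^T=0$. Then

$$\#\{i:\bar e_i\ne e_i\}\le8K,\qquad\|G^T\bar e\|\le11\sqrt K\,\mathcal R.$$

We call a pair *admissible* if it satisfies (C1)–(C4).

**Lemma 4.3.** Let $x^*\in\mathcal B$ and let $e$ satisfy (M1). Then $(x^*,e)$ is admissible with probability at least $1-\mathrm e^{-L}$.

*Proof.* For (C1), apply Lemma 4.1 with $\eta=L/(4(d+L))$. By Markov's inequality, the minimum in that lemma exceeds $5L$ with probability at most $\mathrm e^{-4L}$.

In (C2), the expected counts are at most $25|U|/\tau^2$ and $25\|y\|^2/\tau^4\le25L$. By (4.3) and the bound on $|\mathcal U|$, the failure probability is at most $n^{-20L}+\mathrm e^{-10L}$.

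In (C3), independence gives $\mathbb E\langle e\rangle_J^2\le1$. Group the tuples by their set of entries in the positions $H$. The expectation of the sum is then at most

$$\sum_{|S|=|H|}\prod_{i\in S}y_i^2\le\frac{\|y\|^{2|H|}}{|H|!}\le\mathrm e^L\tau^{4|H|}.$$

There are at most $(n+1)^m3^k\le\mathrm e^{2k}3^k$ choices of $(T_0,J,H)$, and $L\le k$. By Markov's inequality, (C3) fails with probability at most $\mathrm e^{-4k}$.

In (C4), fix $T$. The expected number of clipped entries is at most $K$, so the first requirement fails with probability at most $\mathrm e^{-6K}$. Also $|\mathbb E\bar e_i|\le(K\pi_i^T)^{1/2}$, which gives $\|G^T\mathbb E\bar e\|\le\sqrt K\,\mathcal R$.

Apply Bernstein's inequality to the vectors $G_i^T(\bar e_i-\mathbb E\bar e_i)/\mathcal R$, with $\beta=2/\sqrt K$ and $u=10\sqrt K$. The second requirement then fails with probability at most $2\mathrm e^{-6K}$. There are at most $\mathrm e^{2K}$ sets $T$, so (C4) fails with probability at most $3\mathrm e^{-4K}$.

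The total failure probability is at most $7\mathrm e^{-4L}\le\mathrm e^{-L}$. $\square$

The next lemma is the main step. Many entries of $v$ may have size $\tau$, which suggests a weighted mean square of order $\tau^2$. After suitable deletions the order is only $\tau$, because at least half of any $k$ entries are explained by the same noise vector.

**Lemma 4.4.** If $(x,e)$ and $(x',e')$ are admissible and $Ax+e=Ax'+e'$, then there is a set $T$ with $|T|\le s$ and

$$\sum_i\pi_i^Tv_i^2\le C\tau.$$

*Proof.* Take $T_0$ from Lemma 4.2. It is enough to prove that

$$\Sigma:=\sum_{\mathbf i}\pi(\mathbf i)\prod_{l=1}^kv_{i_l}^2\le(C\tau)^k.$$

Indeed, if the conclusion failed for every $T$ with this same $C$, then summing successively over $i_k,i_{k-1},\dots,i_1$ would give $\Sigma>(C\tau)^k$.

At every index, $|e_i|\ge|v_i|/2$ or $|e_i'|\ge|v_i|/2$. By symmetry between the two pairs, it suffices to treat the tuples for which

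$$J=\{l:|e_{i_l}|\ge|v_{i_l}|/2\}$$

has at least $k/2$ elements. For such a tuple, let $H=\{l\notin J:|v_{i_l}|>6\tau\}$. For $l\in H$ we have $|e'_{i_l}|\ge|v_{i_l}|/2$, and Lemma 4.2 gives $|y_{i_l}|\ge|v_{i_l}|/2$. Therefore

$$\prod_{l=1}^kv_{i_l}^2\le36^k\,\tau^{2(k-|J|-|H|)}\,\langle e\rangle_J^2\,\langle y\rangle_H\,\langle e'\rangle_H.$$

Since $q_\emptyset\le1$, condition (C3) with an empty second set, applied to each pair, gives

$$\sum_{\mathbf i}\pi(\mathbf i)\langle e\rangle_J^2\le\mathrm e^{9k},\qquad\sum_{\mathbf i}\pi(\mathbf i)\langle e'\rangle_H^2\le\mathrm e^{9k}.$$

The value $\langle e'\rangle_H$ depends only on the set of entries in the positions $H$. The second inequality therefore implies the pointwise bound

$$\langle e'\rangle_H\le\mathrm e^{9k/2}\,q_H(\mathbf i)^{-1/2}.$$

By the Cauchy–Schwarz inequality and (C3),

$$\sum_{\mathbf i}\pi(\mathbf i)\langle e\rangle_J^2\frac{\langle y\rangle_H}{q_H(\mathbf i)^{1/2}}\le\Big(\sum_{\mathbf i}\pi(\mathbf i)\langle e\rangle_J^2\Big)^{1/2}\Big(\sum_{\mathbf i}\frac{\pi(\mathbf i)}{q_H(\mathbf i)}\langle y\rangle_H^2\langle e\rangle_J^2\Big)^{1/2}\le\mathrm e^{9k}\tau^{2|H|}.$$

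Hence the tuples with given sets $J$ and $H$ contribute at most $C^k\tau^{2(k-|J|)}\le(C\tau)^k$ to $\Sigma$. Summing over the at most $3^k$ pairs $(J,H)$ completes the proof. $\square$

**Theorem 4.1.** Let $A,W,M$ be arbitrary, let $n\ge3$ and $L\ge1$, and put $s=\lceil C_*L\log^2n\rceil$. There is a method such that, for every $x^*\in\mathcal B$ and all noise satisfying (M1), with probability at least $1-\mathrm e^{-L}$,

$$\|M(\hat x-x^*)\|\le C(\log n)^{3/2}\sqrt L\;\Theta^{1/4}\,\mathcal R_s(M).\tag{4.4}$$

Under Assumption 1.1, $\Theta^{1/4}\le C(1+D/L)^\nu$.

*Proof.* Let $\hat x$ be the lexicographically smallest $x\in\mathcal B$ for which $(x,b-Ax)$ is admissible, and let $\hat x=0$ if there is none. The four conditions define a closed set of pairs and $\mathcal B$ is compact, so this is a Borel map.

On the event of Lemma 4.3, both $(x^*,e)$ and $(\hat x,e')$ are admissible, where $e'=b-A\hat x$. Take $T$ from Lemma 4.4, and clip $e$ and $e'$ as in (C4). The vector

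$$v-(\bar e-\bar e')=(e-\bar e)-(e'-\bar e')$$

has at most $16K$ nonzero entries. Its $i$th entry is at most $|v_i|$ in modulus, because the map $e_i\mapsto e_i-\bar e_i$ is $1$-Lipschitz. By (C4) and the Cauchy–Schwarz inequality,

$$\|G^Tv\|\le22\sqrt K\,\mathcal R+4\sqrt K\,\mathcal R\Big(\sum_i\pi_i^Tv_i^2\Big)^{1/2}\le C\sqrt{K\tau}\,\mathcal R.$$

By (1.4), $\|M(\hat x-x^*)-G^Tv\|\le2\mathcal R$. Since $K\le CL\log^3n$ and $\tau=\sqrt{200\,\Theta}$, this proves (4.4).

For the last assertion, put $d_*=(LD^{\alpha+1})^{1/(\alpha+2)}$ and take $d=\min(n,\lfloor d_*\rfloor)$ in (4.1). Then

$$\frac{\rho_{d+1}R^2}{\sigma^2L}\le\frac{C_0d_*^{-\alpha}D^{\alpha+1}}L=\frac{C_0d_*^2}{L^2},\qquad\frac{d_*}L=\Big(\frac DL\Big)^{4\nu}.$$

The bound on $\Theta$ follows. $\square$

Theorems 3.1 and 4.1 together determine the worst-case rate.

**Corollary 4.1.** Let $\alpha>1$, $\sigma=1$, $R=\sqrt n$ and $s=\lceil C_*L\log^2n\rceil$. Consider all problems with $\rho_j\le j^{-\alpha}$ and $\mathcal R_s(A)\le\kappa\sqrt D$, where $\kappa$ is the constant of Lemma 3.1. Let $r_n(L)$ be the infimum of all $r$ such that each of these problems has a method with

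$$\mathbb P\big(\|A\hat x-Ax^*\|>r\big)\le\mathrm e^{-L}$$

for all $x^*\in\mathcal B$ and all noise satisfying (M1). If $C\log n\le L\le cD/\log^2n$, then

$$\frac c{(\log n)^4}\le\frac{r_n(L)}{\sqrt{DL}\,(D/L)^{(\alpha+1)/(4\alpha+8)}}\le C(\log n)^{3/2}.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, apply Theorem 3.1 with $p=\lfloor L/(2C_1\log n)\rfloor$. The range of $L$ ensures that $1\le p\le s\le D/200$, and we have $n^{-C_1p}>\mathrm e^{-L}$. The radius in (3.5) is at least

$$c\sqrt{DL}\,(D/L)^\nu(\log n)^{-7/2-2\nu}.$$

Since $2\nu<1/2$, the claim follows. $\square$

**Remark 4.1.** Corollary 4.1 concerns the worst matrix in the class, and a particular matrix may admit a smaller error. We have not determined the exact power of $\log n$. Nor have we determined the sharp loss when the number of tolerated deletions exceeds $L$ by a power of $n$, although Theorem 3.1 gives a lower bound there. The method of Theorem 4.1 uses $\sigma$, $R$ and $L$, and we do not claim that it can be computed efficiently.
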